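# How many points does quasi-Monte Carlo need for a truncated likelihood in high dimensions?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tang (2025) estimates the normalizing constant of a $p$-dimensional posterior by averaging over $m$ points in a cube centred at the mode, and bounds the Monte Carlo (MC) and quasi-Monte Carlo (QMC) errors from above. We show how far the resulting budgets can be reduced as $p\to\infty$, when the side of the cube is $\lambda\sqrt p$ on the posterior scale, with $\lambda\to\infty$ and $\lambda^2=O(\log p)$. In the worst case over posteriors with curvature between two distinct positive constants, the Halton sequence needs $p^{(1+o(1))p}$ points and no deterministic grid needs fewer. This is the square of the MC budget. For Gaussian posteriors with such curvature and the Faure sequence, the answer depends on the arithmetic of $p$. After a random digital shift, $p^{(1/2+o(1))p}$ points suffice if $p$ is composite, which is optimal. If $p$ is prime, the ratio of the estimate to the integral tends to zero in probability whenever $m=o(p^p)$, and we find its limit law when $m/p^p$ converges. In prime dimensions the unshifted Faure sequence also fails, on one of three explicit Gaussians, with as many as $p^{p-1}$ points.

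## 1. Introduction

Upper bounds alone cannot tell us whether one integration method needs more points than another. Consider a log-posterior $l_n$ on $\mathbb R^p$, based on $n$ observations and with mode $\hat\theta_n$. Tang (2025) studies the approximation

$$
\int_{\hat\theta_n+[-\gamma_n,\gamma_n]^p}e^{l_n(\theta)}\,d\theta\;\approx\;\frac{(2\gamma_n)^p}{m}\sum_{i=0}^{m-1}\exp\big[l_n\{\hat\theta_n+2\gamma_n(x_i-\tfrac12\mathbf 1)\}\big], \tag{1}
$$

where the $x_i\in[0,1]^p$ are independent uniform points or Halton points. The first version of that paper takes $\gamma_n^2\asymp p\log(n)/n$. When $\log p\asymp\log n$, its QMC bound becomes small only at $m=p^{(5/2+o(1))p}$, much later than its MC bound. The revised version takes $\gamma_n^2\asymp\log(n)/n$ and $m=\lceil n^\kappa\rceil$. It proves, under derivative bounds and for a wide enough cube, that Halton points outperform MC when $p=o(\log n/\log\log n)$.

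We ask whether the disadvantage of QMC in higher dimensions is real. The table gives the budget beyond which (1) is consistent, for cubes satisfying Assumption 1 below. The first row is an elementary benchmark.

| Grid | Posteriors | Budget |
|---|---|---|
| Independent uniform | bounded curvature | $p^{(1/2+o(1))p}$ |
| Halton, or the best deterministic grid | bounded curvature, worst case | $p^{(1+o(1))p}$ |
| Shifted Faure, $p$ composite | nearly Gaussian | $p^{(1/2+o(1))p}$ |
| Shifted Faure, $p$ prime | nearly Gaussian | of order $p^p$ |
| Unshifted Faure, $p$ prime | nearly Gaussian, worst case | $\{p+o(p)\}^p$ |

Thus a standard low discrepancy sequence can need the square of the MC budget even for an isotropic Gaussian, and adding one dimension removes the loss. The cause is that, in prime dimensions, most of the first $p^{p-1}$ Faure points lie near a family of parallel hyperplanes, as in Marsaglia's (1968) observation on congruential generators. The main work is to prove that the shifted sequence has no other obstruction.

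The closest lower bounds are those of Hinrichs, Novak, Ullrich and Woźniakowski (2014, 2017), who treat absolute error for functions with bounded derivatives. We adapt their volume argument to log-posteriors in Theorem 1(a). Nested scrambling is known to inflate the MC variance by at most $e$ for Faure nets (Owen, 1997) and by $O(\log p)$ for Halton points (Owen and Pan, 2023). Those results do not cover deterministic or digitally shifted points, which keep their algebraic structure.

Our analysis of that structure starts from the known link between Reed–Solomon codes and cyclotomic ideal lattices (Craig, 1978; Bennett and Peikert, 2023). It then uses the reverse Minkowski theorem of Regev and Stephens-Davidowitz (2024). That theorem is combined with cyclotomic symmetry for random module lattices in arXiv:2612.11351. The new step here is a Galois twist that controls the particular rank-two module formed by the first two Faure digits.

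Section 2 gives background, and Section 3 contains the main results. Section 4 treats polynomial budgets, and Section 5 discusses the cases left open. Appendices A and B prove the technical lemmas.

## 2. Background

We identify each coordinate of a point with its string of digits, and assign points to boxes according to these digits. Write $e(y)=e^{2\pi\mathrm iy}$, and $|\cdot|$ for the Euclidean norm.

Let $c_j$ be the $j$-th prime. Coordinate $j$ of the *Halton point* $x_i$ lists the base-$c_j$ digits of $i$, least significant first. Its first $\ell$ digits therefore correspond bijectively to $i \bmod c_j^\ell$. This remains true if a permutation of the digit values is applied at each position.

Let $b$ be the least prime with $b\ge p$, so that $b/p\to1$. To $i=\sum_r a_rb^r$ attach $Q_i(X)=\sum_r a_rX^r\in\mathbb F_b[X]$. For $0\le j<p$, the $\ell$-th base-$b$ digit of coordinate $j$ of the *Faure point* $x_i$ is the coefficient of $Y^{\ell-1}$ in $Q_i(j+Y)$ (Faure, 1982). The first two digits are $Q_i(j)$ and $Q_i'(j)$. A *block* is a range of indices $ub^k\le i<(u+1)b^k$. By Hermite interpolation, it puts exactly one point in each $b$-adic box of volume $b^{-k}$.

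If $p=b$ is odd and $i<b^{b+1}$, the power sums over $\mathbb F_b$ give

$$
\sum_{j=0}^{b-1}Q_i(j)\equiv-a_{b-1}\pmod b. \tag{2}
$$

A *random digital shift* adds an independent uniform digit, without carry, at each position of each coordinate. The same shift is used for all points, and each shifted point is uniform on the cube. The Walsh functions are the characters of this digitwise addition. By Parseval's identity, the variance of a shifted Faure block average is the sum of the squared moduli of the integrand's Walsh coefficients over the nontrivial characters that equal one on the first $b^k$ unshifted points.

We use three facts about a Euclidean lattice $\Lambda$ of rank $N$.

* **(L1)** The sum of $e^{-\pi|y|^2}$ over a translate of $\Lambda$ is at most its sum over $\Lambda$. This follows from Poisson summation.
* **(L2)** Among the nonzero sublattices $M$ that minimize $\det(M)^{1/\operatorname{rank}M}$, one contains all the others (Stuhler, 1976; Grayson, 1984). It is therefore preserved by every isometry of $\Lambda$.
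* **(L3)** If every sublattice has determinant at least one, then $\sum_{y\in\Lambda}e^{-\pi t^2|y|^2}\le3/2$ for $t=10(\log N+2)$ (Regev and Stephens-Davidowitz, 2024).

## 3. Main results

### 3.1 Assumptions

We condition on the data and put

$$
V(z)=l_n(\hat\theta_n)-l_n(\hat\theta_n+z/\sqrt n),\qquad L=2\gamma_n\sqrt n,\qquad \Omega=[-L/2,L/2]^p.
$$

With $z_i=L(x_i-\frac12\mathbf 1)$, the ratio of the right side of (1) to the left side is

$$
S_m(V)=\frac{L^p}{mZ(V)}\sum_{i<m}e^{-V(z_i)},\qquad Z(V)=\int_\Omega e^{-V}.
$$

Consistency means $S_m\to1$. The truncation error does not depend on the grid, and we leave it aside. Limits are taken along any sequence of dimensions $p\to\infty$. The numbers $\delta>0$ and $0<\eta_1<\eta_2$ are fixed, and constants $C$ do not depend on $p$.

**Assumption 1.** The ratio $\lambda=L/\sqrt p$ satisfies $\lambda\to\infty$ and $\lambda^2=O(\log p)$.

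**Assumption 2.** $V$ belongs to the class $\mathcal V$ of $C^2$ functions on $\Omega$ with $V(0)=0$, $\nabla V(0)=0$ and $\eta_1I\preceq\nabla^2V\preceq\eta_2I$.

**Assumption 3.** There are symmetric matrices $A$ with $\eta_1I\preceq A\preceq\eta_2I$ and $\sup_\Omega|V(z)-z^\top Az/2|\to0$.

Assumption 1 is in force throughout. It holds for the first of Tang's widths when $\log p\asymp\log n$, and for the second when $p\asymp\log n/\log\log n$. Assumption 2 is the curvature condition behind Tang's MC bounds. Assumption 3 holds for Gaussian posteriors with bounded curvature. It also follows from Assumption 2 when $p\le n^{1/10}$ and the third partial derivatives of $l_n$ are bounded by $Dn$, as in Tang's QMC bounds, because the Taylor remainder is then $O\{(pL)^3/\sqrt n\}=o(1)$.

Let $f_A$ be the density of $N(\frac12\mathbf 1,L^{-2}A^{-1})$. Its mass outside the unit cube is at most $2pe^{-\eta_1L^2/8}$. Under Assumption 3 we therefore have, uniformly over grids,

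$$
S_m(V)=\{1+o(1)\}\bar f_A,\qquad \bar f_A=\frac1m\sum_{i<m}f_A(x_i). \tag{3}
$$

Since $A^{-1}\succeq I/\eta_2$, the density $f_A$ is a mixture over $\mu$ of the product densities $N\{\mu,I/(\eta_2L^2)\}$. We call these its *components*.

### 3.2 Posteriors with bounded curvature

We begin with the benchmark. Part (a) is the variance bound used in the revised version of Tang (2025).

**Proposition 1 (MC).**

(a) *Under Assumptions 1 and 2, independent uniform points give $E(S_m-1)^2\le(CL)^p/m$. This tends to zero if $m\ge p^{(1/2+\delta)p}$.*

(b) *Any grid with $\bar f_I,\bar f_{2I}\in[1/2,2]$ has $m\ge\frac18\{L^2/(4\pi)\}^{p/2}$.*

*Proof.* For (a), the density $L^pe^{-V}/Z(V)$ is at most $(CL)^p$, and this bounds its variance. For (b), we have $f_I^2=\{L^2/(4\pi)\}^{p/2}f_{2I}$. Sum over the grid and use $\sum_if_I(x_i)^2\le\{\sum_if_I(x_i)\}^2$. ∎

**Theorem 1 (QMC).** *Suppose Assumption 1 holds.*

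(a) *For all large $p$, every deterministic grid with $m\le p^p$ has $\sup_{V\in\mathcal V}|S_m(V)-1|\ge1/2$.*

(b) *If $m\ge p^{(1+\delta)p}$, the Halton sequence, with or without digit permutations, has $\sup_{V\in\mathcal V}|S_m(V)-1|\to0$.*

Part (b) lowers the exponent $5/2$ to $1$ and needs no derivatives beyond the second. Part (a) shows that, over $\mathcal V$, the exponent cannot be lowered further.

*Proof of (a).* We build a perturbation that vanishes on the grid. The convex envelope device is borrowed from Azagra, Le Gruyer and Mudarra (2018).

Let $\mathcal N$ be the union of the closed unit balls around $0$ and the $z_i$. Put $R=\sqrt\lambda$ and $\varphi(z)=\min\{\operatorname{dist}(z,\mathcal N)^2,R^2\}$. Since $\varphi-|z|^2$ is concave, $g=\varphi+|z|^2$ satisfies

$$
g(z+y)+g(z-y)-2g(z)\le4|y|^2.
$$

Its convex envelope $F$ satisfies the same inequality, as one sees by translating convex combinations by $\pm y$. Hence $\psi_0=F-|z|^2$ has second differences in $[-2|y|^2,2|y|^2]$. Also $0\le\psi_0\le\varphi$, because $|z|^2$ is a convex minorant of $g$. If $\operatorname{dist}(w,\mathcal N)\ge2R$, the affine function $|z|^2-|z-w|^2+R^2$ lies below $g$, so $\psi_0(w)=R^2$.

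Convolve $\psi_0$ with a smooth probability density supported in the unit ball. The result $\psi\ge0$ vanishes at $0$ and the $z_i$, and satisfies $-2I\preceq\nabla^2\psi\preceq2I$. It equals $R^2$ at distance at least $r=2R+2$ from all these points. With $\eta=(\eta_1+\eta_2)/2$, both

$$
V_0=\eta|z|^2/2\qquad\text{and}\qquad V_1=V_0+(\eta_2-\eta_1)\psi/4
$$

belong to $\mathcal V$, and they agree on the grid.

Suppose $|S_m(V_0)-1|<1/2$. Under the density $e^{-V_0}/Z(V_0)$ on $\Omega$, the shell $r<|z|\le2\sqrt{p/\eta}$ has probability $1-o(1)$. If $z$ is in this shell and $|z-z_i|\le r$, then $V_0(z)\ge V_0(z_i)-o(p)$. A ball of radius $r$ has volume at most $(r\sqrt{2\pi e/p})^p$. The part of the shell within distance $r$ of the grid therefore has probability at most

$$
e^{o(p)}\big(r\sqrt{2\pi e/p}\big)^p\,\frac{mS_m(V_0)}{L^p}\le(Cr/\lambda)^p\to0.
$$

It follows that $Z(V_1)/Z(V_0)\le o(1)+e^{-(\eta_2-\eta_1)R^2/4}\to0$. Thus $S_m(V_1)=S_m(V_0)Z(V_0)/Z(V_1)\to\infty$.

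*Proof of (b).* Let $q_*=p(\log p)^{3/4}$, and let $q_j$ be the least power of $c_j$ with $q_j\ge q_*$. Only $o(p)$ primes lie below $q_*$, and for these $q_j\le q_*^2$. For the others, $q_j=c_j=O(p\log p)$. Hence $q=\prod_jq_j=p^{p+o(p)}$.

Divide side $j$ of $\Omega$ into $q_j$ equal parts. The cells have sides at most $a=L/q_*$, and $a^2p\to0$ by Assumption 1. In the cell with centre $w$,

$$
V(w+y)=V(w)+v^\top y+O(a^2p),\qquad v=\nabla V(w),\quad |v|\le\eta_2|w|.
$$

The indices that fall in this cell form a progression $i_0+qt$ of length $N=\{1+o(1)\}m/q\ge p^{\delta p/2}$.

Refine the partition to $q_j'$ parts, where $q_j'$ is the least power of $c_j$ with $q_j'\ge p^2q_j$. Then $q_j'/q_j\le p^4$, and moving $y$ to the centre of its subcell changes $v^\top y$ by $o(1)$. Fix an integer $G>8/\delta$ and split the coordinates into $G$ groups of size at most $\lceil p/G\rceil$. By the Chinese remainder theorem, the subcell coordinates in one group correspond bijectively to $t$ modulo $\prod q_j'/q_j$, the product being over that group. This modulus is at most $p^{4p/G+4}=o(N)$.

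Choose a grid point of the cell uniformly. The law of its rounded coordinates in one group is then within a factor $1+o(1)$ of the law of independent symmetric variables bounded by $a/2$. Hölder's inequality across groups and Hoeffding's lemma within them give

$$
E\,e^{\pm v^\top y}\le\exp\{o(1)+Ga^2|v|^2/8\}.
$$

The reciprocal is a lower bound, since $Ee^{X}Ee^{-X}\ge1$. Both bounds also hold when $y$ is uniform on the cell.

The contribution of the cell to $S_m$ is therefore its posterior probability times $\exp\{o(1)+O(a^2|w|^2)\}$. Writing $E_V$ for expectation under $e^{-V}/Z(V)$ on $\Omega$, we obtain

$$
|\log S_m(V)|\le o(1)+\log E_V\,e^{Ca^2|z|^2}.
$$

The function $V(z)-\eta_1|z|^2/2$ is nondecreasing along rays from the origin. So $|z|$ is stochastically smaller than under $N(0,I/\eta_1)$, and the last expectation is at most $(1-2Ca^2/\eta_1)^{-p/2}\to1$. All estimates are uniform over $\mathcal V$. ∎

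### 3.3 Nearly Gaussian posteriors

The function $V_1$ above is tailored to the grid and is far from quadratic. We now show that the same loss can occur for the isotropic Gaussian.

The frequencies that the first two digits of a Faure block fail to cancel form the lattice

$$
\Gamma_k=\Big\{(h,h')\in\mathbb Z^p\times\mathbb Z^p:\ \sum_{j<p}\{h_jQ(j)+h_j'Q'(j)\}\equiv0\ (\mathrm{mod}\ b)\ \text{ whenever }\deg Q<k\Big\}.
$$

Let $\rho(\Gamma_k)$ be the sum of $\exp(-\pi|h|^2/K^2-\pi|h'|^2/H^2)$ over $\Gamma_k$. The next lemma is the central estimate, and is proved in Appendix A.

**Lemma 1.** *Let $\delta<1/2$, $K\asymp L$ and $H=b^{\delta/4}$. Uniformly in $k\ge(1+\delta)b/2$, we have $\rho(\Gamma_k)=O(\lambda)$. If moreover $p<b$ or $k\ge b$, then $\rho(\Gamma_k)\to1$.*

**Theorem 2 (shifted Faure points).** *Suppose Assumptions 1 and 3 hold, and use the first $m$ Faure points with a random digital shift.*

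(a) *Along composite $p$, if $m\ge p^{(1/2+\delta)p}$, then $E|S_m-1|\to0$.*

(b) *Along prime $p$, if $m/p^p\to\tau\in[0,\infty]$, then*

$$
S_m\ \xrightarrow{D}\ \begin{cases}0,&\tau=0,\\ \lfloor\tau+U\rfloor/\tau,&0<\tau<\infty,\\ 1,&\tau=\infty,\end{cases}
$$

*where $U$ is uniform on $[0,1]$.*

The exponent in (a) is optimal by Proposition 1(b). In (b), with $m\approx p^p/2$, the estimate is asymptotically either zero or twice the integral, with equal probabilities.

*Proof.* By (3) it suffices to study $\bar f_A$. Lemma 2 in Appendix B shows that the average over a block of size $b^k$ tends to one in $L^1$ whenever the second conclusion of Lemma 1 applies. An incomplete block adds at most $2b^k/m$ to $E|\bar f_A-1|$. For (a), decrease $\delta$ below $1/2$ if necessary and take $k=\lceil(1+\delta)b/2\rceil$, so that $b^k=o(m)$. For the case $\tau=\infty$ of (b), take $k=b$.

Now let $p=b$ and $\tau<\infty$. Let $\mathcal E$ be the set of $x$ for which $\sum_j\lfloor bx_j\rfloor/b$ is within $\epsilon$ of an integer. Since $(b-1)/2$ is an integer, Lemma 3 allows us to choose $\epsilon\to0$ so that $\mathcal E$ has $f_A$-probability $1-o(1)$. By Markov's inequality, among any $m'$ prescribed indices, the points outside $\mathcal E$ contribute $o_P(m')$ to $\sum_if_A(x_i)$.

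By (2), the first digits of the shifted point $x_i$ sum to $\nu-a_{b-1}$ modulo $b$, where $\nu$ is uniform on $\{0,\dots,b-1\}$ and does not depend on $i$. Thus $x_i\in\mathcal E$ forces $i/b^b$ to be within $\epsilon+1/b$ of $\nu/b$ modulo one. If $\tau=0$, then with probability tending to one no index $i<m$ qualifies, and so $\bar f_A=o_P(1)$.

If $\tau>0$, write $m=ub^b+r$ with $0\le r<b^b$. Each full block contributes $b^b\{1+o_P(1)\}$. With probability tending to one, the points of the last block that lie in $\mathcal E$ are all among its first $r$ points if $\nu/b<r/b^b$, and none of them is otherwise. Hence

$$
b^{-b}\sum_{i<m}f_A(x_i)=u+\mathbb I\{\nu/b<r/b^b\}+o_P(1),
$$

which converges in law to $\lfloor\tau+U\rfloor$. ∎

### 3.4 The Faure sequence without a shift

The failure in prime dimensions is not caused by the randomization. Let $A_s=I+s\mathbf 1\mathbf 1^\top/p$, and write $S_m^{(s)}$ for $S_m$ evaluated at $z^\top A_sz/2$.

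**Theorem 3 (unshifted Faure points).** *Suppose Assumption 1 holds, and use the first $m$ Faure points.*

(a) *For all large primes $p$ and $p^{(1/2+\delta)p}\le m\le p^{p-1}$,*
$$\max_{s\in\{0,1,3\}}|S_m^{(s)}-1|\ge1/6.$$

(b) *Under Assumption 3, if $m\ge\{(1+\delta)p\}^p$, then $S_m\to1$, whether or not $p$ is prime.*

*Proof of (a).* Suppose all three errors are below $1/6$ along a subsequence. Call $i$ *typical* if

$$
\Big|\frac1b\sum_j\Big(\frac{Q_i'(j)}b-\frac12\Big)\Big|\le\lambda^{-2}, \tag{4}
$$

with digits represented in $\{0,\dots,b-1\}$. By Lemma 4, the other indices contribute $o(1)$ to $\bar f_I$.

By (2), the first digits contribute an integer to $\sum_jx_{ij}$. For typical $i$, the second digits contribute $1/2+O(\lambda^{-2})$, and the later digits contribute $O(1/b)$. Since $b$ is odd,

$$
w_i:=\mathbf 1^\top z_i/\sqrt p=\lambda\sum_j(x_{ij}-\tfrac12)\in\lambda\mathbb Z+O(1/\lambda).
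$$

Thus $w_i$ is either $o(1)$ or at least $\lambda/2$ in absolute value. As $f_{A_s}(x_i)=\sqrt{1+s}\,e^{-sw_i^2/2}f_I(x_i)$ and $\bar f_I$ is bounded,

$$
\frac{\bar f_{A_1}}{\sqrt2}-\frac{\bar f_{A_3}}2=\frac1m\sum_{i<m}f_I(x_i)\big(e^{-w_i^2/2}-e^{-3w_i^2/2}\big)\to0.
$$

So $S_m^{(3)}=\sqrt2\,S_m^{(1)}+o(1)$. This is a contradiction, because $5\sqrt2/6>7/6$.

*Proof of (b).* It suffices to bound the error uniformly over the components $\prod_j\phi_j(x_j)$ of $f_A$. On $[0,1]$, write $\phi_j=\sum_{\ell\ge0}\phi_{j\ell}$, where the partial sum up to $\ell$ is the average of $\phi_j$ on each $b$-adic interval of length $b^{-\ell-1}$. Let $N_{j\ell}$ be the mean, over the $b$ intervals of length $1/b$, of the supremum of $|\phi_{j\ell}|$. Then $N_{j0}\le1$, and for $\ell\ge1$,

$$
N_{j\ell}\le b^{-\ell}\big(\|\phi_j'\|_1+\|\phi_j''\|_1/b\big)\le CLb^{-\ell}.
$$

The product $\prod_j\phi_{j\ell_j}$ is constant on boxes of volume $1/M$, where $M=b^{p+\sum\ell_j}$. The number of points in each box is within one of $m/M$, so the integration error of this product is at most $(M/m)\prod_jN_{j\ell_j}$. It is also at most $3\prod_jN_{j\ell_j}$, since each $b$-adic cube of side $1/b$ holds at most $2m/b^p$ points. Using $\min(y,3)\le3y^{1/4}$ and summing over the $\ell_j$ bounds the total error by

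$$
3(b^p/m)^{1/4}(1+CLb^{-3/4})^p\le(1+\delta)^{-p/4}e^{o(p)}\to0.\qquad∎
$$

### 3.5 A simple example for Halton points

The exponent in Theorem 1(b) is sharp even for Gaussians, if it is to hold for all digit permutations.

**Proposition 2.** *Let $J=\{j\le p:c_j\ge p\}$ and $M=\prod_{j\in J}c_j$. For $j\in J$, multiply the Halton digits in base $c_j$ by the inverse of $M/c_j$ modulo $c_j$. Then apply a random digital shift. Under Assumptions 1 and 3, $S_m\to0$ in probability whenever $m\le p^p$.*

*Proof.* We have $|J|=p-O(p/\log p)$, and for large $p$ at least half the bases exceed $(p\log p)/3$. So $M/p^p\to\infty$. The Chinese remainder theorem gives

$$
\sum_{j\in J}\lfloor c_jx_{ij}\rfloor/c_j\equiv(i+\nu)/M\pmod1,
$$

with $\nu$ uniform modulo $M$. By Lemma 3, all but $o(1)$ of the mass of $f_A$ has this sum in a nonrandom arc of length $o(1)$. The probability that some $i<m$ reaches that arc is at most $m/M+o(1)$. The other points contribute $o_P(1)$ to $\bar f_A$ by Markov's inequality. ∎

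## 4. Polynomial budgets

These results show what happens beyond the range $p=o(\log n/\log\log n)$ of the revised version of Tang (2025).

**Corollary 1.** *Let $m=\lceil n^\kappa\rceil$, $\gamma_n^2\asymp\log(n)/n$ and $p\sim\beta\log n/\log\log n$, with $\kappa,\beta>0$.*

1. *If $\beta<\kappa$, MC and Halton points are both consistent uniformly over $\mathcal V$.*
2. *If $\kappa<\beta<2\kappa$, MC is consistent uniformly over $\mathcal V$, and no deterministic grid is. Under Assumption 3, shifted Faure points give $S_m\to1$ along composite $p$ and $S_m\to0$ along prime $p$, in probability.*
3. *If $\beta>2\kappa$, no grid, random or deterministic, makes (1) consistent for both $V=|z|^2/2$ and $V=|z|^2$.*

*Proof.* Here $\lambda^2\asymp\log p$ and $m=p^{(\kappa/\beta+o(1))p}$. Apply Proposition 1 and Theorems 1 and 2. ∎

## 5. Discussion

For the estimator (1), the high-dimensional disadvantage of QMC is real, and over $\mathcal V$ it amounts to squaring the budget. Two cases remain open.

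* **Unpermuted Halton points on Gaussians.** We locate the exponent only between $1/2$ and $1$. The proof of Proposition 2 shows that shifted Halton points fail whenever a nonempty signed sum $\sum\pm1/c_j$, over bases $c_j\ge p$, is within $o(1/m)$ of an integer. An exponent below one for these points would therefore require a lower bound $p^{-\vartheta p}$, with $\vartheta<1$, on all such distances. We know of no such bound.
* **Unshifted Faure points in composite dimensions.** Theorem 2(a) covers all but a vanishing fraction of shifts, but says nothing about the zero shift. For that sequence we have proved only the upper bound of Theorem 3(b) and the lower bound of Proposition 1(b).

## Appendix A: The lattice estimate

*Proof of Lemma 1.* The lattices $\Gamma_k$ decrease with $k$. Until the last paragraph of the proof, take $k=\lceil(1+\delta)b/2\rceil\le b-1$. Put

$$
d=b-1,\qquad W=\frac{b^{(k-2)/d}}{KH}=b^{\delta/4-o(1)}.
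$$

**Step 1: a cyclotomic module.** Let $\zeta=e(1/b)$. Pad $h$ and $h'$ with zeros to length $b$, and set $\alpha=\sum_jh_j\zeta^j$ and $\beta=\sum_jh_j'\zeta^j$. Give $\mathbb Z[\zeta]\cong\mathbb Z^b/\mathbb Z\mathbf 1$ the norm $\|\alpha\|=|h-\bar h\mathbf 1|$, where $\bar h$ is the mean of the $b$ entries. This lattice has rank $d$ and determinant $b^{-1/2}$. Multiplication by $\zeta$ and the automorphism $\sigma:\zeta\mapsto\zeta^2$ permute the coordinates, so both are isometries.

In $\mathbb F_b[T]/(T^k)$, let $\mathsf E(T)=\sum_{r<k}T^r/r!$. Then $\mathsf E(T)^j=\mathsf E(jT)$. Moreover $\sum_{j<b}\mathsf E(jT)=0$, since the power sums of degree below $b-1$ vanish. So $\zeta\mapsto\mathsf E(T)$ defines a ring homomorphism $\iota$ on $\mathbb Z[\zeta]$. It is onto, because $\mathsf E(T)-1$ is $T$ times a unit.

For $Q=X^r$, the sum defining $\Gamma_k$ is $r!$ times the coefficient of $T^r$ in $\iota(\alpha)+T\iota(\beta)$. Thus $\Gamma_k$ maps into

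$$
\Lambda=\{(\alpha,\beta)\in\mathbb Z[\zeta]^2:\ \iota(\alpha)+T\iota(\beta)=0\}.
$$

This is a $\mathbb Z[\zeta]$-submodule of index $b^k$. With the squared norm $\|\alpha\|^2/K^2+\|\beta\|^2/H^2$, it has $\det\Lambda=b^{k-1}(KH)^{-d}\ge W^d$.

**Step 2: no dense sublattices.** We claim that every nonzero sublattice $M\subseteq\Lambda$ satisfies

$$
\det(M)^{1/\operatorname{rank}M}\ge(W/2)^{1/2}. \tag{5}
$$

It suffices to treat the largest minimizer in (L2). It is stable under multiplication by $\zeta$, so its rank is $d$ or $2d$. In rank $2d$, (5) follows from $\det M\ge\det\Lambda$. In rank $d$, $M$ spans a line over $\mathbb Q(\zeta)$.

Suppose this line is $\beta=0$ or $\alpha=0$. The remaining coordinate then lies in an ideal of index $b^k$ or $b^{k-1}$, respectively. Since $K,H\ge1$, we get $\det M\ge W^d$, and (5) holds.

Otherwise the line is $\alpha=\xi\beta$ with $\xi\ne0$. Under $\iota$, the automorphism $\sigma$ becomes the substitution $T\mapsto2T$. Therefore

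$$
\Phi(\alpha,\beta)=(\sigma\alpha,\,2\sigma\beta)
$$

maps $\Lambda$ injectively into itself, and it at most doubles lengths. It sends our line to the line $\alpha=\frac12\sigma(\xi)\beta$. The two lines differ, since $\sigma\xi=2\xi$ would give $\xi=\sigma^d\xi=2^d\xi$. So $M+\Phi M$ is a sublattice of full rank, and

$$
W^d\le\det\Lambda\le\det(M)\det(\Phi M)\le2^d\det(M)^2.
$$

This proves (5).

**Step 3: the Gaussian sum.** By (5), the lattice $(2/W)^{1/2}\Lambda$ satisfies the hypothesis of (L3), and every nonzero $y\in\Lambda$ has $|y|^2\ge W/2$. For large $b$ we have $W\ge4t^2$, where $t=10\{\log(2d)+2\}$. Consequently,

$$
\sum_{y\in\Lambda\setminus\{0\}}e^{-\pi|y|^2}\le e^{-\pi W/4}\sum_{y\in\Lambda\setminus\{0\}}e^{-2\pi t^2|y|^2/W}\le e^{-\pi W/4}. \tag{6}
$$

**Step 4: back to $\Gamma_k$.** If $p<b$, a padded vector is constant only if it is zero. The map $\Gamma_k\to\Lambda$ is then injective and does not increase norms, so (6) gives $\rho(\Gamma_k)\to1$.

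If $p=b$, the fibres are cosets of the constant pairs $(c\mathbf 1,c'\mathbf 1)$. Since $|h+c\mathbf 1|^2=\|\alpha\|^2+b(c+\bar h)^2$, the weight of a fibre is at most

$$
(1+K/\sqrt b)(1+H/\sqrt b)=O(\lambda)
$$

times the weight of its image. Hence $\rho(\Gamma_k)=O(\lambda)$, and by (6) the nonconstant pairs contribute $o(1)$.

Finally, let $p=b$ and $k\ge b$. Testing a constant pair against $Q=X^{b-1}$ forces $b\mid c$. The nonzero constant pairs then also contribute $o(1)$, because $b^3/K^2\to\infty$ and $b/H^2\to\infty$. ∎

## Appendix B: Technical lemmas for Gaussian integrands

Throughout, $\eta_1I\preceq A\preceq\eta_2I$.

**Lemma 2.** *Let $\delta<1/2$ and $k\ge(1+\delta)b/2$, and suppose $p<b$ or $k\ge b$. The average $B$ of $f_A$ over any shifted Faure block of size $b^k$ satisfies $E|B-1|\to0$.*

*Proof.* All blocks are digital shifts of the first, so their averages have the same law. Each point is uniform, so changing the integrand by $o(1)$ in $L^1$ is harmless. We may therefore periodize $f_A$. Its components become $\prod_j\phi(x_j-\mu_j)$, where

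$$
\phi(y)=\sum_{h\in\mathbb Z}e^{-\pi h^2/K^2}e(hy),\qquad K=L\sqrt{\eta_2/(2\pi)}.
$$

Restricting this series to $|h|<b/2$ changes $\phi$ uniformly by at most $\exp(-p^{1-o(1)})$, and hence changes the product by $o(1)$ in $L^1$. The truncated product has mean one. It remains to bound the variance of its block average, uniformly in $\mu$.

Index a univariate Walsh function by its first digit $h$ and its finitely supported tail $t=(t_2,t_3,\dots)$, with all digits represented in $(-b/2,b/2)$. Put $D(y)=b^{-1}\sum_{r<b}e(ry)$. Only the Fourier frequency $h$ contributes to this Walsh coefficient, whose squared modulus is

$$
e^{-2\pi h^2/K^2}\prod_{\ell\ge2}|D(hb^{-\ell}-t_\ell/b)|^2.
$$

We have $|D|\le1$. For $t_\ell\ne0$, the formula $|D(y)|=|\sin\pi by|/(b|\sin\pi y|)$ gives

$$
|D(hb^{-\ell}-t_\ell/b)|\le\frac{\pi|h|}{b^{\ell-1}|t_\ell|}.
$$

Use $h^2e^{-\pi h^2/K^2}\le K^2$ at the last nonzero position $\ell$, and $|h|\le b/2$ at the earlier ones. The squared coefficient is then at most $e^{-\pi h^2/K^2}\omega(t)$, where $\omega(0)=1$ and

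$$
\omega(t)=\frac{\pi^2K^2}{b^{2\ell-2}t_\ell^2}\prod_{2\le r<\ell,\ t_r\ne0}\frac{\pi^2}{4b^{2r-4}t_r^2}.
$$

Call a tail *regular* if $|t_2|\le H=b^{\delta/4}$ and all its later digits vanish. Since $K/b\to0$, regular tails have $\omega(t)\le e^{-\pi t_2^2/H^2}$ for large $b$. The irregular tails have total weight

$$
\omega_*\le CK^2(b^{-2}H^{-1}+b^{-4})=o(1/p).
$$

Now apply the variance formula of Section 2. Characters whose $p$ tails are all regular contribute at most $\rho(\Gamma_k)-1$. For the others, fix the set $J$ of irregular coordinates and their tails. Put $h_j'=t_{j2}$ outside $J$ and $h_j'=0$ on $J$. The admissible pairs $(h,h')$ lie in one coset of $\Gamma_k$, whose weight is at most $\rho(\Gamma_k)$ by (L1). Summing over $J$ and its tails bounds the variance by

$$
\rho(\Gamma_k)(1+\omega_*)^p-1,
$$

which tends to zero by Lemma 1. ∎

**Lemma 3.** *Let $X$ have density $f_A$. For any set $J$ of coordinates, integers $b_j\ge p$ and signs $\epsilon_j$,*

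$$
\sum_{j\in J}\epsilon_j\Big(\frac{\lfloor b_jX_j\rfloor}{b_j}-\frac{b_j-1}{2b_j}\Big)\to0\quad\text{in probability}.
$$

*Proof.* With $\{\cdot\}$ denoting the fractional part, the sum equals

$$
\sum_{j\in J}\epsilon_j(X_j-\tfrac12)-\sum_{j\in J}\epsilon_j\big(\{b_jX_j\}-\tfrac12\big)/b_j.
$$

The first term is centred and has variance at most $1/(\eta_1\lambda^2)$. Given the component, the coordinates are independent, so the second term has conditional variance at most $1/p$. Each coordinate density has total variation $O(L)$, and $\{b_jy\}-\frac12$ has a primitive of size $O(1/b_j)$. Integration by parts bounds the conditional mean of the second term by $CL\sum_jb_j^{-2}\le CL/p\to0$. ∎

**Lemma 4.** *In the setting of Theorem 3(a), the indices that violate (4) contribute $o(1)$ to $\bar f_I$.*

*Proof.* The range of $m$ is empty unless $\delta<1/2$. Let $k$ be the least integer with $b^k\ge m$. Put $\epsilon=\lambda^{-2}$, $a=L/b$, $K=L$ and $H=b^{\delta/4}$. We construct smooth periodic majorants for the first two digits.

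If $|z-z'|\le a$, then $z^2\ge(1-a)z'^2-a$. Hence $f_I(x_i)\le\prod_jF\{Q_i(j)/b\}$, where

$$
F(y)=\frac{e^{a/2}L}{\sqrt{2\pi}}\sum_{r\in\mathbb Z}e^{-(1-a)L^2(y-1/2+r)^2/2},\qquad|\hat F(h)|\le e^{2a}e^{-\pi h^2/K^2}.
$$

Extend $e^{\pm\epsilon(y-1/2)}$ periodically from $[0,1)$, and replace its value at each point by its supremum within distance $H^{-1/2}$. Convolve with the Gaussian density of variance $1/(2\pi H^2)$, and divide by $1-1/H$. By Chebyshev's inequality, the result $G_\pm$ majorizes the original function. Taking the supremum increases the integral by $O(H^{-1/2})$, and the Fourier coefficients of a nonnegative function are bounded by its integral. Therefore

$$
|\hat G_\pm(h')|\le\exp(\epsilon^2/8+CH^{-1/2})\,e^{-\pi h'^2/H^2}.
$$

Expand in Fourier series and average over $Q$. Only the frequencies in $\Gamma_k$ survive, so

$$
b^{-k}\sum_{\deg Q<k}\prod_jF\{Q(j)/b\}\,G_\pm\{Q'(j)/b\}\le\rho(\Gamma_k)\exp\{b(2a+\epsilon^2/8+CH^{-1/2})\}.
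$$

The indicator that (4) fails is at most $e^{-b\epsilon^2}\sum_\pm\prod_jG_\pm\{Q_i'(j)/b\}$. Since $b^k\le bm$, Lemma 1 bounds the required contribution by

$$
Cb\lambda\exp\{-b(7\epsilon^2/8-2a-CH^{-1/2})\}.
$$

This tends to zero, because $1/\epsilon=O(\log p)$ while $a$ and $H^{-1/2}$ decay as powers of $p$. ∎

## References

Azagra, D., Le Gruyer, E. and Mudarra, C. (2018). Explicit formulas for $C^{1,1}$ and $C^{1,\omega}_{\mathrm{conv}}$ extensions of 1-jets in Hilbert and superreflexive spaces. *J. Funct. Anal.* **274** 3003–3032.

Bennett, H. and Peikert, C. (2023). Hardness of the (approximate) shortest vector problem: a simple proof via Reed–Solomon codes. In *APPROX/RANDOM 2023*.

Craig, M. (1978). Extreme forms and cyclotomy. *Mathematika* **25** 44–56.

*Critical Gaussian moments of random cyclotomic module lattices* (2026). arXiv:2612.11351.

Faure, H. (1982). Discrépance de suites associées à un système de numération (en dimension $s$). *Acta Arith.* **41** 337–351.

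Grayson, D. R. (1984). Reduction theory using semistability. *Comment. Math. Helv.* **59** 600–634.

Hinrichs, A., Novak, E., Ullrich, M. and Woźniakowski, H. (2014). The curse of dimensionality for numerical integration of smooth functions. *Math. Comp.* **83** 2853–2863.

Hinrichs, A., Novak, E., Ullrich, M. and Woźniakowski, H. (2017). Product rules are optimal for numerical integration in classical smoothness spaces. *J. Complexity* **38** 39–49.

Marsaglia, G. (1968). Random numbers fall mainly in the planes. *Proc. Natl. Acad. Sci. USA* **61** 25–28.

Owen, A. B. (1997). Monte Carlo variance of scrambled net quadrature. *SIAM J. Numer. Anal.* **34** 1884–1910.

Owen, A. B. and Pan, Z. (2023). Gain coefficients for scrambled Halton points. arXiv:2308.08035.

Regev, O. and Stephens-Davidowitz, N. (2024). A reverse Minkowski theorem. *Ann. of Math.* **199** 1–49.

Stuhler, U. (1976). Eine Bemerkung zur Reduktionstheorie quadratischer Formen. *Arch. Math.* **27** 604–610.

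Tang, Y. (2025). Monte Carlo and quasi-Monte Carlo integration for likelihood functions. arXiv:2506.21733, first version (June 2025) and revised version.
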